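\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dW}{\operatorname{d}}
\newcommand{\OPT}{\operatorname{OPT}}

\title[Global minimizers of a superpixel merging energy]
{Global minimizers of the squared 2-Wasserstein superpixel merging energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which segmentations minimize the regularized Wasserstein merging energy of Huang, Alpers, Chen and Lei. For large noisy images, the answer is arithmetic. Consider a grid of equally sized superpixels, each with at least one noisy pixel, and segmentations into large regions of small relative perimeter that have no bottleneck of three or fewer superpixels. With high probability, such a segmentation is globally optimal if and only if, in each region, the color counts and the number of superpixels have a common prime factor. Consequently, every fixed macroscopic segmentation lies within a bounded number of superpixels of an exact minimizer, even when the greedy algorithm provably recovers the true objects. For arbitrary images and irregular superpixels, we show that the energy of a region without bottlenecks is at most a constant times its relative perimeter. This rate and the bottleneck size are both sharp.
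\end{abstract}

\maketitle

\section{Introduction}

Energy minimization is a standard way of posing image segmentation. An energy ranks the partitions of the image domain, and an algorithm searches for one of low energy. When exact minimization is intractable, a heuristic is usually regarded as a substitute for the global optimum. This presupposes that the global optimum is a good segmentation.

Huang, Alpers, Chen and Lei~\cite{HACL} recently introduced the \emph{SP (superpixel) model}. Adjacent regions are merged one pair at a time, and a merge costs the squared $2$-Wasserstein distance between the two histograms, less the distances recorded when the two regions were formed. Their greedy algorithm performs well on images with strong intensity inhomogeneity, and they prove that it recovers two well-separated classes exactly. They also bound its energy gap to the global optimum and show that deciding whether the optimum is zero is $\mathsf{NP}$-complete. They do not ask which segmentations attain the optimum.

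We study this question. By a telescoping identity from~\cite{HACL}, a region has energy zero precisely when it can be cut into two \emph{connected} parts with the same normalized histogram. Such a cut can be prevented by geometry, because two connected sets in the plane cannot cross, or by arithmetic, because color counts are integers. We show that, in a region without bottlenecks, geometry forces an imbalance of at most the order of the perimeter, for any fixed number of colors. A small amount of noise removes this imbalance, and only the arithmetic obstruction remains.

Our contributions are the following.
\begin{itemize}
\item We characterize the globally optimal segmentations of a noisy image, among those with large regions of small relative perimeter and without bottlenecks, by a greatest common divisor (Theorem~\ref{thm:gcd}). This follows from a deterministic criterion that also covers irregular superpixels (Theorem~\ref{thm:lattice}).

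\item We show that, with high probability, relabeling a bounded number of superpixels turns any fixed macroscopic segmentation into an exact minimizer. The true segmentation, on the other hand, is rarely a minimizer (Theorem~\ref{thm:dense}).

\item We bound the energy of a region without bottlenecks by its relative perimeter, uniformly over all images (Theorem~\ref{thm:approx}). The rate is optimal, and the bound fails if bottlenecks of three superpixels are allowed (Proposition~\ref{prop:sharp}). For superpixel graphs, these results also answer a question of Soltan, Yannakakis and Zussman~\cite{SYZ}.
\end{itemize}

Section~\ref{sec:notation} fixes the setting, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:region} treats a single region of an arbitrary image, Section~\ref{sec:noise} treats noisy images, and Section~\ref{sec:conclusion} concludes. The proofs are given in the appendices.

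\section{Notation and mathematical background}\label{sec:notation}

Let $G=(V,E)$ be the region-adjacency graph of a partition of a two-dimensional image into $m$ superpixels. A \emph{region} is a nonempty set $R\subseteq V$ for which $G[R]$ is connected. A \emph{segmentation} is a partition of $V$ into regions, and a \emph{connected bipartition} of $R$ is a partition of $R$ into two regions. The unit vectors of $\R^k$ are $e_1,\dots,e_k$.

\subsection{Histograms and the SP energy}
Fix distinct bin centers $c_1,\dots,c_k$, where $k\geq2$, and let $\delta$ and $\Delta$ be the smallest and largest distance between two of them. Each superpixel $v$ has a nonzero count vector $C_v\in\Z_{\geq0}^k$. For nonempty $S\subseteq V$ we write
\[
C_S=\sum_{v\in S}C_v,\qquad \nu_S=C_S/\|C_S\|_1,\qquad P=\max_{v\in V}\|C_v\|_1 .
\]
The least mass that a coupling of two histograms $\nu,\nu'$ can move is $\frac12\|\nu-\nu'\|_1$. Hence the $2$-Wasserstein distance $\dW$ satisfies
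\begin{equation}\label{eq:tv}
\tfrac12\delta^2\|\nu-\nu'\|_1\leq \dW^2(\nu,\nu')\leq\tfrac12\Delta^2\|\nu-\nu'\|_1 .
\end{equation}

In the SP model, every superpixel starts with heterogeneity $h=0$. Merging adjacent regions $A$ and $B$ costs $\dW^2(\nu_A,\nu_B)-h_A-h_B$ and creates a region of heterogeneity $\dW^2(\nu_A,\nu_B)$. The least total cost of a merge sequence ending with $n$ regions is denoted by $\OPT_n$.

The total cost telescopes to the sum of the final heterogeneities \cite[Lemma~A.2]{HACL}. Moreover, any connected bipartition of a region can serve as its last merge. The least cost of reaching a segmentation $(R_1,\dots,R_n)$, which we call its \emph{energy}, is therefore $\sum_ih^*(R_i)$, where
\[
h^*(R)=\min\bigl\{\dW^2(\nu_A,\nu_B):(A,B)\text{ a connected bipartition of }R\bigr\}
\]
and $h^*(R)=0$ if $|R|=1$. A segmentation of energy $\OPT_n$ is a \emph{global minimizer}.

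\subsection{Superpixel graphs}
We call $G$ \emph{$\tau$-gridlike} if it is planar and $V$ is partitioned into regions $T_x$ of at most $\tau$ vertices, indexed by the points $x$ of a rectangle $\Gamma\subseteq\Z^2$, such that
\[
T_x,T_y\text{ are adjacent if }\|x-y\|_1=1,\text{ and nonadjacent if }\|x-y\|_\infty\geq2 .
\]
The sets $T_x$ are the \emph{tiles}. We identify a set of indices with the union of its tiles. Square superpixels give $\tau=1$. Irregular superpixels are covered by the following lemma, which is proved in Appendix~\ref{app:tiles}.

\begin{lemma}\label{lem:tiles}
Suppose that every superpixel of a rectangular image is connected under $4$-adjacency, fits into a square of $s\times s$ pixels, and has at least $\theta s^2$ pixels. Then $G$ is $\tau$-gridlike, where $\tau$ depends only on $\theta$.
\end{lemma}

From now on, $G$ is $\tau$-gridlike. The \emph{boundary} $\partial R$ consists of the vertices of $R$ that have a neighbor outside $R$ or lie in a tile on the rim of $\Gamma$. The tiles of a rectangle form a connected set, so every rectangle $Q\subseteq\Z^2$ whose tiles meet $R$ satisfies
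\begin{equation}\label{eq:boundary}
Q\text{ meets }\partial R,\quad\text{or}\quad Q\subseteq\Gamma\text{ and all tiles of }Q\text{ lie in }R .
\end{equation}

\subsection{Thick regions}
A region $R$ is \emph{$\beta$-thick} if, whenever at most three vertices are deleted from $G[R]$, at most one component has more than $\beta$ vertices. This is what we mean by the absence of bottlenecks. A thick region may have holes, a ragged boundary and small appendages.

\section{Related work}\label{sec:related}

\subsection{Objectives for hierarchical clustering}
Cohen-Addad et al.~\cite{CKMM} assess a hierarchical objective by whether its optimizers agree with the ground truth on structured inputs. We apply a test of this kind to the SP energy, which lies outside the class of objectives that they consider.

\subsection{Balanced connected partitions}
Gy\H{o}ri~\cite{Gyori} and Lov\'asz~\cite{Lovasz} proved that an $r$-connected graph can be divided into $r$ connected parts of prescribed sizes. Steurer~\cite{Steurer} balances many weight functions with a small cut, without requiring connected parts. Closest to our work are Soltan, Yannakakis and Zussman~\cite{SYZ}. They show that a $3$-connected graph with two types of vertices, each occurring an even number of times, has a connected bipartition that halves both types. They close by asking under what conditions the proportions of more than two types can be approximately preserved. Our condition, thickness, is a weak form of $4$-connectivity and does not depend on the number of types.

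\subsection{Perfect partitions of random vectors}
Without a connectivity constraint, it is known that sufficiently many random integers, or integer vectors, can be balanced as well as divisibility permits; see Borgs, Chayes and Pittel~\cite{BCP}, Ezra and Lovett~\cite{EL}, and Franks and Saks~\cite{FS}. Our last step, which cancels a residual by a reserve of frequently occurring vectors, follows this line and in particular~\cite{EL}. The new difficulty is to keep both parts connected in a region of arbitrary shape with arbitrary image content. For this we combine Tutte cycles~\cite{Tutte,Sanders}, the shifting method~\cite{HM}, sensitivity weights~\cite{LS} and the Shapley--Folkman lemma~\cite{Starr}.

\section{Energy of a prescribed region}\label{sec:region}

In this section the image is arbitrary, and $K$ is an absolute constant. The two theorems are proved in Appendices~\ref{app:windows} and~\ref{app:balance}.

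\subsection{A bound for all images}

\begin{theorem}\label{thm:approx}
Every $\beta$-thick region $R$ with $|R|\geq2$ has a connected bipartition $(A,B)$ with $\|C_A-C_B\|_1\leq K\tau(k^2+\beta)P|\partial R|$. Consequently,
\[
h^*(R)\leq 2K\tau(k^2+\beta)\,\Delta^2\,\frac{P\,|\partial R|}{\|C_R\|_1}.
\]
\end{theorem}

For superpixels of comparable sizes, the last fraction has the order of the \emph{relative perimeter} $|\partial R|/|R|$. The bound holds even if $R$ contains several objects of completely different colors.

\begin{proposition}\label{prop:sharp}
The following examples exist for square superpixels of equal size.
\begin{enumerate}
\item[(i)] For $k=4$, there are images with arbitrarily large $9$-thick regions $R$ such that $h^*(R)\geq\delta^2|\partial R|/(4|R|)$.
\item[(ii)] For $k=7$, there are images with arbitrarily large regions $R$ such that $|\partial R|=O(|R|^{1/2})$ and $h^*(R)\geq\delta^2/17$, although deleting any two vertices leaves all but $O(1)$ vertices of $R$ in one component.
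\end{enumerate}
\end{proposition}

Thus the dependence on the perimeter is optimal, and ``three'' cannot be replaced by ``two'' in the definition of thickness. The examples are constructed in Appendix~\ref{app:lower}.

\subsection{Regions of zero energy}
Let $g_1,\dots,g_q\in\Z^k$ be distinct vectors, and let $\Lambda$ be the lattice that they generate. Choose $\lambda\geq1$ such that every $y\in\Lambda$ can be written as $\sum_j\alpha_jg_j$ with integers $|\alpha_j|\leq\lambda\|y\|_1$. A vector of $\Lambda$ is \emph{primitive} if it does not lie in $\gamma\Lambda$ for any integer $\gamma\geq2$.

\begin{theorem}\label{thm:lattice}
Let $R$ be a $\beta$-thick region with $C_v\in\Lambda$ for all $v\in R$. Suppose that each $g_j$ is the count vector of at least
\[
K\lambda\tau\bigl((k+q)^2+\beta\bigr)P\,|\partial R|
\]
tiles contained in $R$. Then $h^*(R)=0$ if and only if $C_R$ is not primitive in $\Lambda$.
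\end{theorem}

If $\Lambda=\Z^k$, the criterion says that the $k$ color counts of $R$ have a common prime factor. The positions of the colors within $R$ play no role.

\section{Global minimizers for noisy images}\label{sec:noise}

Noise supplies the hypothesis of Theorem~\ref{thm:lattice}. In this section, $\tau=1$, $\Gamma=\{1,\dots,\ell\}^2$, $m=\ell^2$, and every superpixel has $p$ pixels. One pixel in each superpixel is \emph{noisy}: these pixels are independent, and each falls into every bin with probability at least $\eta>0$. All other pixels are fixed and arbitrary. By conditioning, this includes images in which all pixels carry such independent noise.

We let $m\to\infty$ with all other parameters fixed. \emph{With high probability} means with probability $1-o(1)$, uniformly in the fixed pixels. The proofs are in Appendix~\ref{app:noise}.

\subsection{Characterization}
Write $\gcd(|R|,C_R)$ for the greatest common divisor of $|R|$ and the $k$ entries of $C_R$.

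\begin{theorem}\label{thm:gcd}
Let $n\geq2$. There is $\varepsilon=\varepsilon(k,p,\eta,\beta)>0$ such that the following statements hold with high probability.
\begin{enumerate}
\item[(i)] Simultaneously for all $\beta$-thick regions $R$ with $|\partial R|+\log_2m\leq\varepsilon|R|$,
\[
h^*(R)=0\quad\Longleftrightarrow\quad\gcd(|R|,C_R)>1 .
\]
\item[(ii)] $\OPT_n=0$. Hence a segmentation into $n$ regions as in \textup{(i)} is a global minimizer if and only if $\gcd(|R|,C_R)>1$ for each of its regions $R$.
\end{enumerate}
\end{theorem}

To describe macroscopic shapes, fix $a\in\mathbb N$ and a partition of the $a\times a$ grid graph into $n\geq2$ connected sets. Divide $\{1,\dots,\ell\}$ into $a$ intervals whose lengths differ by at most one. This divides $\Gamma$ into $a^2$ rectangles, and grouping them according to the fixed partition gives a \emph{block segmentation}.

\begin{theorem}\label{thm:dense}
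Fix a block segmentation with $n$ regions.
\begin{enumerate}
\item[(i)] With high probability, relabeling at most $5k(n-1)$ superpixels turns it into a segmentation of energy zero.
\item[(ii)] If $k\geq3$, the probability that it is itself a global minimizer is at most
$\bigl(\sum_{r\text{ prime}}r^{1-k}\bigr)^n+o(1)$.
\end{enumerate}
\end{theorem}

A merge sequence of cost zero in (i) can be found in polynomial time; see the end of Appendix~\ref{app:balance}. So, although the zero-threshold problem is $\mathsf{NP}$-complete in the worst case \cite[Theorem~A.3]{HACL}, on noisy images its answer is positive with high probability, with a certificate that can be computed efficiently.

\subsection{Comparison with the greedy algorithm}
Take $k=15$, as in the experiments of~\cite{HACL}, and $p\geq30$. Number the bins so that $\|c_1-c_2\|=\Delta$. Give the fixed pixels color $c_1$ in the left half of the image and color $c_2$ in the right half. Every superpixel histogram is then within distance $\Delta/\sqrt p$ of the Dirac measure of its half. Since $(2+2\sqrt3)^2<30$, the separation condition of \cite[Theorem~C.1]{HACL} holds, and the greedy algorithm returns the left and right halves for every outcome of the noise.

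By Theorem~\ref{thm:dense}(ii), for large $m$ this correct segmentation is a global minimizer with probability less than $4\cdot10^{-9}$. By Theorem~\ref{thm:dense}(i), with high probability some global minimizer differs from the division into \emph{top and bottom} halves in at most $75$ superpixels.

\section{Conclusion}\label{sec:conclusion}

On large noisy images, the global SP problem does not select a macroscopic shape. Its minimizers come close to every block segmentation, and among thick regions of small relative perimeter they are determined by divisibility. In this regime, the accuracy of the greedy algorithm is due to the order of its merges, and a better optimizer for the same energy can return a worse segmentation.

The results are asymptotic. We have not optimized the constants, and they are too large to give numerical information for a few thousand superpixels. Section~\ref{sec:noise} also assumes equally sized superpixels chosen independently of the noise, whereas Section~\ref{sec:region} needs neither assumption. We do not know the optimal dependence on $k$ in Theorem~\ref{thm:approx}.

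\appendix

\section{Tilings of superpixel graphs}\label{app:tiles}

\begin{proof}[Proof of Lemma~\ref{lem:tiles}]
The graph $G$ is a contraction of the pixel grid, so it is planar. Distances below refer to the maximum norm. Place the origin at a corner pixel and mark all pixels of the form $4sx$ with $x\in\Z^2$. Let $S_x$ be the set of superpixels that meet the box of radius $s$ around the marked pixel $4sx$. These sets are connected and pairwise disjoint.

For each pair with $\|x-y\|_1=1$, the superpixels meeting the segment from $4sx$ to $4sy$ contain a path from $S_x$ to $S_y$. Take a shortest such path and add its inner vertices to one of the two sets. These inner vertices meet the part of the segment outside the two boxes. That part is at distance more than $s$ from the other boxes and from the corresponding parts of the other segments. So the sets remain disjoint, and now $S_x$ is adjacent to $S_y$.

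Every pixel is joined to a marked pixel within a square of side $4s$, and such a square meets at most $36/\theta$ superpixels. Assign the remaining superpixels to the sets $S_x$ along a breadth-first forest, which therefore has depth at most $36/\theta$. Each $S_x$ stays connected and lies within distance $O(s/\theta)$ of $4sx$. Hence $|S_x|$ is bounded in terms of $\theta$, and adjacent sets have indices at distance at most some integer $\rho=\rho(\theta)$.

Finally, group the indices in each coordinate into consecutive intervals of between $\rho$ and $2\rho$ elements, using one interval if there are fewer than $\rho$ indices. The unions of the sets $S_x$ over products of these intervals are the required tiles.
\end{proof}

\section{Connected bipartitions of thick regions}\label{app:windows}

We construct a connected bipartition in which both parts reach each of many prescribed squares. The main tool is a refinement of Tutte's theorem~\cite{Tutte}.

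\begin{theorem}[Sanders~\cite{Sanders}]\label{thm:sanders}
Any two edges of a $2$-connected planar graph lie on a cycle $J$ such that every component obtained by deleting $V(J)$ has at most three neighbors on $J$.
\end{theorem}

This follows from the path version in \cite[Theorem~2]{SS} by placing the first edge on the outer face and prescribing the ends of the second edge as the ends of the path. Parallel edges may be allowed, as one sees by subdividing all edges.

\begin{lemma}\label{lem:faces}
Let $H$ be a connected plane graph, and let $F_1,\dots,F_N$ be disjoint $4$-cycles, each bounding a face. Suppose that each $F_j$ with $j>1$ is joined to $F_1$ by four vertex-disjoint paths. Then $H$ has a connected bipartition in which every $F_j$ meets both parts.
\end{lemma}

\begin{proof}
All cycles $F_j$ lie in one block of $H$, and a connected bipartition of a block extends to $H$. So we may assume that $H$, and hence its dual $H^*$, is $2$-connected. Let $f_j$ be the face bounded by $F_j$. Apply Theorem~\ref{thm:sanders} in $H^*$ to the duals of two opposite edges of $F_1$. The resulting cycle $J$ is dual to the cut of a connected bipartition $(A,B)$ of $H$, and its vertices are exactly the faces incident with both parts. The cycle $F_1$ has two consecutive vertices in each part.

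Suppose that some $F_j$ lies in one part, say in $A$. Let $\mathcal K$ be the component of $H^*-V(J)$ that contains $f_j$. Each face in $\mathcal K$ is incident with one part only, and adjacent faces share an edge. Hence no face in $\mathcal K$ is incident with $B$.

The four paths cut the annulus between $F_j$ and $F_1$ into four open discs. Each disc has one edge of $F_j$ and one edge of $F_1$ on its boundary. The faces inside a disc therefore form a connected subgraph of $H^*$ that is adjacent to both $f_j$ and $f_1$.

Three edges of $F_1$ have an end in $B$. Each of the three corresponding discs contains a face outside $\mathcal K$, and hence a neighbor of $\mathcal K$ on $J$. A dual path from $f_j$ to $f_1$ through the fourth disc gives a further neighbor, which lies in that disc or equals $f_1$. So $\mathcal K$ has four neighbors on $J$, a contradiction.
\end{proof}

Fix an integer $L>12+\sqrt\beta$ and a partition of $\Z^2$ into the translates of an $L\times L$ square by $L\Z^2$. Around each square, number the concentric square rings of $\Z^2$ from the outside inwards, with ring $0$ the outermost ring of the square itself. We name them as follows.
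\[
\begin{array}{c|c|c|c|c}
-4,\dots,-1&0,\dots,3&4&5&6,7,\dots\\\hline
\text{collar}&\text{margin}&\text{outer frame}&\text{inner frame}&\text{core}
\end{array}
\]
Each frame is divided into four \emph{sides}, with one corner assigned to each side. The collar of a square meets other squares only in their margins. An edge of $G$ changes the ring number by at most one, so a path cannot cross a ring without meeting it.

\begin{lemma}\label{lem:skeleton}
Let $R$ be $\beta$-thick. Consider a nonempty family of the squares, called \emph{windows}, such that each window and its collar lie in $\Gamma$ and have all their tiles in $R$. Then the set obtained from $R$ by removing the cores of the windows has a connected bipartition $(A_0,B_0)$ such that
\begin{enumerate}
\item[(i)] every tile of a window outside its core lies in one part;
\item[(ii)] every side of an inner frame lies in one part, and opposite sides lie in different parts.
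\end{enumerate}
\end{lemma}

\begin{proof}
In $G[R]$, perform the following contractions for every window $Q$. Contract each margin tile to a vertex, each side of the outer frame to a vertex, and the inner frame together with the core to a vertex $w_Q$. The sides of the outer frame form a $4$-cycle $F_Q$, which is exactly the neighborhood of $w_Q$. In a plane drawing of this graph, the edges at $w_Q$ appear in the cyclic order of $F_Q$. Redraw each edge of $F_Q$ alongside the corresponding two edges at $w_Q$, and then delete $w_Q$. We obtain a connected plane graph $H$ in which every $F_Q$ bounds a face.

We claim that any two cycles $F_Q,F_{Q'}$ are joined by four disjoint paths. By Menger's theorem, it suffices to join them in $H-X$ for an arbitrary set $X$ of at most three vertices. For each window $W$, choose a collar ring $Z_W$ that avoids $X$, and let $\widehat W$ be the union of the tiles on or inside $Z_W$. The set $\widehat W$ meets no core other than that of $W$. From the middle of each side of the outer frame, a straight line of tiles runs outwards across the whole collar. These four lines, together with their vertices of $F_W$, are disjoint, so one of them avoids $X$ and joins $F_W$ to $Z_W$. It remains to show that the component $U$ of $H-X$ containing $Z_Q$ also contains $Z_{Q'}$.

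Regard $U$ as a connected subset of $R$. Let $X_0$ consist of the vertices of $X$ outside all windows, which are vertices of $G$, and set
\[
Y=U\cup\bigcup\{\widehat W:Z_W\subseteq U\}.
\]
We check that every neighbor $v\in R\setminus X_0$ of a vertex $u\in Y$ lies in $Y$.
\begin{itemize}
\item If $u\notin U$, then $u$ is strictly inside a ring $Z_W\subseteq U$, so $v\in\widehat W\subseteq Y$.
\item If $u\in U$ and $v$ is outside all windows, then $v\in U$.
\item If $u\in U$ and $v$ is in a window $W$, then $u\in\widehat W$. The connected set $U$ also contains $Z_Q$, which does not lie strictly inside $Z_W$. Hence $U$ meets $Z_W$ and therefore contains it, so $v\in\widehat W\subseteq Y$.
\end{itemize}
The cores of $Q$ and $Q'$ are connected, avoid $X_0$, and have more than $\beta$ vertices each. By thickness, they lie in the same component of $G[R]-X_0$. Since $Y$ contains the core of $Q$, it contains the core of $Q'$. This forces $Z_{Q'}\subseteq U$ and proves the claim.

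Lemma~\ref{lem:faces} now gives a connected bipartition of $H$ that splits every $F_Q$. Undo the contractions. In a given window, let $a_i$ be the sides of the outer frame and $a'_i$ the corresponding sides of the inner frame, with indices modulo $4$. For some $i$, the sides $a_i$ and $a_{i+1}$ lie in different parts. Add $a'_{i-1},a'_i$ to the part of $a_i$, and add $a'_{i+1},a'_{i+2}$ to the part of $a_{i+1}$. Both parts remain connected, and (i) and (ii) hold.
\end{proof}

\section{Balancing the histograms}\label{app:balance}

Lemma~\ref{lem:skeleton} gives no control over the colors in $A_0$ and $B_0$. We will shift the windows so that any imbalance in their margins and frames can be offset in the cores. For this we use the following standard bound on total sensitivity; cf.~\cite{LS}.

\begin{lemma}\label{lem:weights}
Let $D$ be a finite set, and let $\mathcal F\subseteq\R^D$ be a subspace of dimension at most $d$. There are weights $w_x\geq0$ with $\sum_xw_x\leq d$ such that $|f(x)|\leq w_x\|f\|_1$ for all $f\in\mathcal F$ and $x\in D$.
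\end{lemma}

\begin{proof}
Among the bases $(f_j)$ of $\mathcal F$ with $\|f_j\|_1=1$, choose one of maximal absolute determinant. By Cramer's rule, the coefficients of any $f\in\mathcal F$ in this basis are at most $\|f\|_1$ in absolute value. Take $w_x=\sum_j|f_j(x)|$.
\end{proof}

We also use the Shapley--Folkman lemma~\cite{Starr}: if $\mathcal U_1,\dots,\mathcal U_N\subseteq\R^d$, then every point of $\sum_i\operatorname{conv}\mathcal U_i$ is a sum of points $y_i\in\operatorname{conv}\mathcal U_i$, of which all but at most $d$ satisfy $y_i\in\mathcal U_i$.

\begin{lemma}\label{lem:balance}
Let $R$ be $\beta$-thick with $|R|\geq2$, let $b=|\partial R|$, and let $t\in[\frac13,\frac12]$. Let $g_1,\dots,g_q$ be distinct vectors, where $q\geq0$, and let $N_j$ be the number of tiles contained in $R$ that have count vector $g_j$. Set $L=480(k+q)+\lceil\sqrt\beta\,\rceil$. Then there are a connected bipartition $(A,B)$ of $R$ and a family of \emph{free} tiles, each contained in one part, such that
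\begin{enumerate}
\item[(i)] $\|C_A-tC_R\|_1\leq18\tau L^2Pb$;
\item[(ii)] moving any set of free tiles to their opposite parts again gives a connected bipartition;
\item[(iii)] for every $j$, each part contains at least $N_j/20-L^2b$ free tiles with count vector $g_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an index $x$ \emph{deep} if the square of radius $2L$ around $x$ lies in $\Gamma$ and has all its tiles in $R$. Let $D$ be the set of deep indices. By~\eqref{eq:boundary}, at most
\begin{equation}\label{eq:shallow}
(4L+1)^2b\leq17L^2b
\end{equation}
tiles meet $R$ without being deep. If $D$ is empty, any connected bipartition satisfies the assertions, with no free tiles. So let $D\neq\emptyset$. Then at least $4L+1$ rows of $\Gamma$ meet $R$, and each of them meets $\partial R$. Hence $b>4L$.

\emph{Choice of the windows.}
Let $\mathcal F\subseteq\R^D$ be spanned by the $k$ coordinates of $x\mapsto C_{T_x}$ and the indicator functions of the sets $D_j=\{x\in D:C_{T_x}=g_j\}$. Take weights $w_x$ from Lemma~\ref{lem:weights}, of total at most $k+q$. Consider the $L$ partitions of $\Z^2$ into $L\times L$ squares with corners in $(\sigma,\sigma)+L\Z^2$, for $0\leq\sigma<L$. Each index lies outside the cores for at most $24$ values of $\sigma$. For some $\sigma$, therefore, the set $S$ of deep indices outside the cores has weight at most $24(k+q)/L\leq1/20$. Fix this $\sigma$. Then
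\begin{equation}\label{eq:dominate}
\sum_{x\in S}|f(x)|\leq\frac1{19}\sum_{x\in D\setminus S}|f(x)|\qquad\text{for all }f\in\mathcal F .
\end{equation}
Let the windows be the squares that contain a deep index, and take $(A_0,B_0)$ from Lemma~\ref{lem:skeleton}. For $x\in S$, put $\chi_x=1$ if $T_x\subseteq A_0$ and $\chi_x=0$ if $T_x\subseteq B_0$.

Apply~\eqref{eq:dominate} to the functions $f(x)=\langle y,C_{T_x}\rangle$ with $y\in\R^k$. It then compares the support functions of two convex sets and shows that
\[
\sum_{x\in S}[-1,1]\,C_{T_x}\subseteq\sum_{x\in D\setminus S}\bigl[-\tfrac1{19},\tfrac1{19}\bigr]\,C_{T_x}.
\]
Hence there are numbers $|\zeta_x|\leq1/19$ with
\begin{equation}\label{eq:offset}
\sum_{x\in S}(\chi_x-t)C_{T_x}+\sum_{x\in D\setminus S}\zeta_xC_{T_x}=0 .
\end{equation}
Put $\zeta_x=0$ for core indices that are not deep.

\emph{Filling the cores.}
In each window, one horizontal side of the inner frame lies in $B_0$ and the other in $A_0$. Number the rows of the core starting from the side in $B_0$. We allow the following \emph{patterns}. The \emph{empty pattern} puts the whole core into $B$ and has no free tiles. A pattern of \emph{phase} $\phi\in\Z/3\Z$ puts the rows congruent to $\phi+1$ into $A$ and the rows congruent to $\phi-1$ into $B$. The tiles in the remaining rows are free, and each is assigned to either part.

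Every row is adjacent to the left and right sides of the inner frame, one of which lies in $A_0$ and the other in $B_0$. Every free tile is adjacent to a row or side in $B$ that precedes it, and to a row or side in $A$ that follows it. So every choice of patterns extends $(A_0,B_0)$ to a connected bipartition $(A,B)$ of $R$, and (ii) holds.

Choose the pattern in each window at random. With probability $1-2t$, take the empty pattern. Otherwise take a uniformly random phase, and put each free tile $T_x$ into $A$ with probability
\[
\xi_x=\frac12+\frac{3\zeta_x}{2t}\in\Bigl[\frac14,\frac34\Bigr].
\]
A core tile $T_x$ then lies in $A$ with probability $2t(1+\xi_x)/3=t+\zeta_x$. By~\eqref{eq:offset}, the deep tiles contribute nothing to $\mathbb EC_A-tC_R$. By~\eqref{eq:shallow},
\[
\|\mathbb EC_A-tC_R\|_1\leq17\tau L^2Pb .
\]
A core tile is free and in a specified part with probability at least $\frac{2t}3\cdot\frac14\geq\frac1{18}$. By~\eqref{eq:dominate}, at least $\frac{19}{20}|D_j|$ indices of $D_j$ lie in cores. The expected number of free tiles with count vector $g_j$ in each part is thus at least $|D_j|/20\geq(N_j-17L^2b)/20$.

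\emph{Rounding.}
To each pattern in a window, associate the vector in $\R^{k+2q}$ that records its contribution to $C_A$ and, for every $j$, its numbers of free tiles with count vector $g_j$ in $A$ and in $B$. Apply the Shapley--Folkman lemma to the expected sum of these vectors. It selects a pattern in all but at most $k+2q$ windows, and in those we use the empty pattern. Relative to the expectations, this changes $C_A$ by at most $(k+2q)\tau L^2P$ in norm, and each number of free tiles by at most $(k+2q)L^2$. Since $b>4L$ gives $k+2q\leq3b/20$, assertions (i) and (iii) follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Apply Lemma~\ref{lem:balance} with $q=0$ and $t=\frac12$. It gives $\|C_A-C_B\|_1\leq36\tau L^2P|\partial R|$, where $L^2=O(k^2+\beta)$. The bound on $h^*(R)$ follows from~\eqref{eq:tv} and
\[
\|\nu_A-\nu_B\|_1\leq\frac{2\|C_A-C_B\|_1}{\max(\|C_A\|_1,\|C_B\|_1)}\leq\frac{4\|C_A-C_B\|_1}{\|C_R\|_1}.\qedhere
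\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
For a suitable $K$, the hypothesis gives $N_j\geq380\lambda\tau L^2Pb$ in the notation of Lemma~\ref{lem:balance}. In particular, $|R|\geq2$.

If $h^*(R)=0$, then some connected bipartition satisfies $C_A=(\alpha/\gamma)C_R$ with coprime integers $0<\alpha<\gamma$. Choose integers $u,u'$ with $u\alpha+u'\gamma=1$. Then $C_R/\gamma=uC_A+u'C_R\in\Lambda$, so $C_R$ is not primitive. This direction uses only that $|R|\geq2$ and that all $C_v$ lie in $\Lambda$.

Conversely, let $C_R\in\gamma\Lambda$ with $\gamma\geq2$. Then $t=\lfloor\gamma/2\rfloor/\gamma$ lies in $[\frac13,\frac12]$, and $tC_R\in\Lambda$. Take $(A,B)$ from Lemma~\ref{lem:balance} and write
\[
tC_R-C_A=\sum_j\alpha_jg_j,\qquad \alpha_j\in\Z,\quad|\alpha_j|\leq18\lambda\tau L^2Pb .
\]
By (iii), each part contains at least $|\alpha_j|$ free tiles with count vector $g_j$. Move $|\alpha_j|$ of them from $B$ to $A$ if $\alpha_j>0$, and from $A$ to $B$ if $\alpha_j<0$. By (ii), the result is a connected bipartition. Its count vectors are $tC_R$ and $(1-t)C_R$, so its two histograms coincide.
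\end{proof}

For given tiles and fixed $k,q,\beta,\Lambda$, the construction takes polynomial time. The cycle in Theorem~\ref{thm:sanders} is computable in quadratic time \cite[Theorem~3]{SS}. All $L$ shifts can be tried, and~\eqref{eq:offset} is a linear feasibility problem. Each window has a bounded number of patterns, so the rounding step amounts to finding a basic solution of a linear program of linear size.

\section{Proofs for noisy images}\label{app:noise}

We work in the setting of Section~\ref{sec:noise}. Write $C_v=z_v+e_{I_v}$, where $I_v$ is the bin of the noisy pixel. The fixed vectors $z_v$ lie in $\mathcal Z=\{z\in\Z_{\geq0}^k:\|z\|_1=p-1\}$, and $|\mathcal Z|\leq p^{k-1}$. Let $\Lambda$ be the lattice of integer vectors whose coordinate sum is divisible by $p$.

\begin{lemma}\label{lem:basis}
For every $z\in\mathcal Z$, the vectors $z+e_1,\dots,z+e_k$ generate $\Lambda$, and one may take $\lambda=2$. Moreover, $C_R\in\gamma\Lambda$ if and only if $\gamma$ divides $\gcd(|R|,C_R)$.
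\end{lemma}

\begin{proof}
Let $y\in\Lambda$ have coordinate sum $up$, and put $\alpha=y-uz$. Then $\sum_j\alpha_j=u$, so $\sum_j\alpha_j(z+e_j)=y$. Also $|\alpha_j|\leq2\|y\|_1$. The last assertion holds because $C_R$ has coordinate sum $p|R|$.
\end{proof}

\begin{lemma}\label{lem:rich}
There is an integer $s=s(k,p,\eta)$ such that the following holds with probability at least $1-2/m$. For every region $R$ with $|R|\geq s^2\log_2m$, there is $z\in\mathcal Z$ such that each of $z+e_1,\dots,z+e_k$ is the count vector of at least
\[
p^{1-k}\Bigl(\frac{|R|}{2s^2}-|\partial R|\Bigr)
\]
superpixels of $R$.
\end{lemma}

\begin{proof}
Partition $\Z^2$ into aligned $s\times s$ squares. Call a square contained in $\Gamma$ \emph{bad} if there is no $z\in\mathcal Z$ for which all of $z+e_1,\dots,z+e_k$ occur in it. In each such square, some value of $z_v$ occurs at least $s^2p^{1-k}$ times. So the square is bad with probability at most $k\exp(-\eta s^2p^{1-k})$, which is at most $2^{-18}$ for large $s$. Different squares are independent.

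The squares meeting a region form a connected set under $8$-adjacency. By traversing a spanning tree, one sees that there are at most $m\,64^N$ connected sets of $N$ squares meeting $\Gamma$. For each such set, the probability that at least half of its squares are bad is at most $2^N2^{-9N}$. Outside an event of probability at most $\sum_{N\geq\log_2m}m4^{-N}\leq2/m$, this happens for no such set with $N\geq\log_2m$.

Then $R$ meets at least $|R|/(2s^2)$ squares that are not bad. By~\eqref{eq:boundary}, all but at most $|\partial R|$ of them are contained in $R$. A single $z$ serves for at least a fraction $p^{1-k}$ of these.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gcd}\textup{(i)}]
Choose $0<\varepsilon\leq s^{-2}$ so small that
\[
p^{1-k}\bigl(1/(2s^2)-\varepsilon\bigr)\geq2K(4k^2+\beta)p\,\varepsilon .
\]
On the event of Lemma~\ref{lem:rich}, every region in the statement satisfies the hypotheses of Theorem~\ref{thm:lattice} with $q=k$, $g_j=z+e_j$ and $\lambda=2$. Lemma~\ref{lem:basis} turns the conclusion into the stated criterion.
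\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:dense}\textup{(i)} and~\ref{thm:gcd}\textup{(ii)}]
Using a spanning tree of the regions, number them so that each $R_i$ with $i<n$ shares a side of a rectangle with some $R_{\pi(i)}$, where $\pi(i)>i$. Let $W_i$ be the set of superpixels of $R_{\pi(i)}$ along the middle third of this side. For large $\ell$, the sets $W_i$ are disjoint and nonadjacent, and $|W_i|\geq\ell/(4a)$. Some $z$ occurs as $z_v$ at least $p^{1-k}|W_i|$ times in $W_i$. With high probability, each $z+e_j$ then occurs at least five times in $W_i$. By Lemma~\ref{lem:basis}, every class of $\Lambda/6\Lambda$ contains the count vector of a set of at most $5k$ superpixels of $W_i$.

For $i=1,\dots,n-1$ in turn, move such a set from $R_{\pi(i)}$ to $R_i$ so that $C_{R_i}\in2\Lambda$. Later steps do not affect $R_i$. In the last step $\pi(n-1)=n$, and the Chinese remainder theorem lets us achieve $C_{R_n}\in3\Lambda$ at the same time. Every new set $R_i$ now satisfies $\gcd(|R_i|,C_{R_i})>1$.

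It remains to check that Theorem~\ref{thm:gcd}(i) applies for large $\ell$. Removing boundedly many superpixels from the middle of the sides of the rectangles leaves each region connected, and each added superpixel has a neighbor in its new region. Also $|\partial R_i|=O(\ell)$, while $|R_i|$ has order $\ell^2$.

For thickness, put $u=5kn+3$ and delete at most $u$ superpixels from an original region. The rows and columns of $\Gamma$ that contain no deleted superpixel meet each of its rectangles in a connected set. These sets are adjacent for rectangles that share a side, and together they miss at most $u^2$ superpixels of the region. Hence each new region is $(u^2+u)$-thick. Theorem~\ref{thm:gcd}(i), applied with this value of $\beta$, shows that the new segmentation has energy zero with high probability.

Block segmentations with $n$ regions exist, for example $n$ vertical strips, and all energies are nonnegative. So $\OPT_n=0$ with high probability, which gives Theorem~\ref{thm:gcd}(ii).
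\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}\textup{(ii)}]
With high probability $\OPT_n=0$, and then the block segmentation is optimal only if $\gcd(|R_i|,C_{R_i})>1$ for all $i$. These $n$ events are independent. It suffices to bound the probability for one region $R$ by $\sum_{r\text{ prime}}r^{1-k}+o(1)$ as $M=|R|\to\infty$.

Let $r$ be a prime dividing $M$. Let $\omega\in\Z^k$ satisfy $\omega_k=0$ and $|\omega_j|\leq r/2$ for all $j$. For every $j<k$, bins $j$ and $k$ both have probability at least $\eta$, so
\[
\bigl|\mathbb E\,e^{2\pi\mathrm i\,\omega_{I_v}/r}\bigr|^2\leq1-2\eta^2\bigl(1-\cos(2\pi\omega_j/r)\bigr)\leq1-16\eta^2\omega_j^2/r^2 .
\]
By independence, $|\mathbb E\,e^{2\pi\mathrm i\langle\omega,C_R\rangle/r}|\leq\exp(-8\eta^2M\omega_j^2/r^2)$.

If $r\leq M^{1/3}$, Fourier inversion on $(\Z/r\Z)^{k-1}$ shows that $r$ divides the first $k-1$ entries of $C_R$ with probability at most $r^{1-k}+\exp(-8\eta^2M^{1/3})$. At most two larger primes divide $M$. For these, inversion in the first coordinate alone gives the bound
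\[
\frac1r\sum_{\omega_1\in\Z}\exp(-8\eta^2M\omega_1^2/r^2)\leq\frac1r+O(M^{-1/2})=o(1).
\]
Summing over $r$ completes the proof.
\end{proof}

\section{Sharpness of the perimeter bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In both examples, every superpixel has a single color.

(i) Let $R=V$ be the $\ell\times\ell$ grid, where $\ell\geq4$. After three vertices are deleted, the intact rows and columns form a connected set that misses at most nine vertices. So $R$ is $9$-thick. Give three disjoint paths of $\ell$ vertices on the outer cycle the colors $c_1,c_2,c_3$, and give all other vertices the color $c_4$.

By planarity, a connected bipartition cuts at most two edges of the outer cycle. One of the three paths therefore lies in a single part. Its color has mass at least $1/\ell$ in that part and mass zero in the other. By~\eqref{eq:tv}, $h^*(R)\geq\delta^2/\ell\geq\delta^2|\partial R|/(4|R|)$.

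(ii) Divide the $4\ell\times4\ell$ grid into sixteen squares of side $\ell$, labeled by
\[
\begin{matrix}
1&1&2&2\\ 1&4&5&2\\ 1&6&6&2\\ 3&3&3&3
\end{matrix}
\]
\emph{Room} $i$ consists of the vertices with label $i$ that have no differently labeled neighbor, diagonal neighbors included. The rooms are connected and are separated by walls of width two. For each of the nine pairs
\[
12,\ 13,\ 23,\ 45,\ 46,\ 56,\ 14,\ 25,\ 36,
\]
add a \emph{door}: a path of two vertices through the wall, at the middle of a side shared by squares with these labels. Let $R$ consist of the rooms and doors, so that $|\partial R|=O(\ell)$. The nine pairs are the edges of the triangular prism, which is $3$-edge-connected. For large $\ell$, deleting two vertices cuts off $O(1)$ vertices within the rooms and blocks at most two doors. So all but $O(1)$ vertices remain in one component.

Give room $i$ the color $c_i$ and the doors the color $c_7$. Suppose that both parts of a connected bipartition of $R$ meet every room. To connect six rooms, each part must contain at least five complete doors. This is impossible, since there are only nine. Hence some room lies in a single part. Its color has mass at least $(\ell-2)^2/(16\ell^2)$ in that part and mass zero in the other, and~\eqref{eq:tv} gives $h^*(R)\geq\delta^2/17$ for large $\ell$.
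\end{proof}

\end{document}
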